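\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{An Elementary Proof of Non-Integrability for Gradient Flow\\ in Two-Layer Narrow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Park states that the gradient flow of a two-layer network with one hidden unit is not meromorphically integrable when the inputs have nonzero sum. The argument uses differential Galois theory and Kovacic's algorithm, and it tacitly requires the first integrals and symmetries to be meromorphic at one point at infinity. We give a short proof of the theorem in this sense, for every dataset and without differential Galois theory. Integrability would force a linear matrix equation to have a polynomial solution, and a comparison of degrees shows that it has none. We also show that the theorem is false if the requirement at infinity is simply omitted. Finally, we prove that the requirement can be omitted whenever the inputs and labels have nonzero covariance.
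\end{abstract}

\section{Introduction}

Neural networks are trained by following the gradient of a loss, and one would like to know how much structure the resulting dynamics has. Are there enough conserved quantities and symmetries to determine the trajectories? A system of dimension $n$ is called \emph{B-integrable} when it has $n$ such objects in total, compatible with one another (Definition~\ref{def:B}).

Park \cite{park} studied this question for the network with four parameters and loss
\begin{equation}\label{eq:loss}
\mathcal R=\frac1{2N}\sum_{i=1}^N\big(w_2\sigma(w_1x_i+b_1)+b_2-y_i\big)^2,\qquad x_i,y_i\in\mathbb R .
\end{equation}
(Our factor $1/N$ only rescales time.) Theorem~1 of \cite{park} asserts that the gradient flow is not B-integrable in the meromorphic category if $\sum_i x_i\ne0$ and $\sigma$ has a nondegenerate critical point with nonzero value. The proof follows a straight integral curve, which runs from a point $p_\infty$ at infinity to an equilibrium $p_0$. It reduces the variational equation along this curve to a scalar normal form, applies Kovacic's algorithm, and concludes by the theorem of Ayoul and Zung.

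The word ``meromorphic'' needs care here. Read literally, as meromorphic on the parameter space, the assertion is false (Example~\ref{ex:counter}), so it cannot be proved at that strength. The method of \cite{park} can only exclude integrals and symmetries that are also meromorphic at $p_\infty$ (Remark~\ref{rem:inf}). Our results are the following.
\begin{itemize}
\item We prove the theorem with that meaning of the word, for the same activations and with no condition on the data (Theorem~\ref{thm:main}). Beyond linear algebra and basic complex analysis, the proof uses one textbook fact about derivations of fields.
\item We prove the literal conclusion, with no condition at infinity, when $\sum_i(x_i-\bar x)(y_i-\bar y)\ne0$ (Theorem~\ref{thm:local}). This is a supplement, and the proof of Theorem~\ref{thm:main} does not use it.
\end{itemize}
We do not classify the data of zero covariance for which the literal conclusion holds.

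\section{Related Work}

\subsection{Integrability of dynamical systems}
B-integrability is due to Bogoyavlenskij \cite{bog}. Morales-Ruiz, Ramis and Sim\'o \cite{mr,mrs} obtained obstructions to Hamiltonian integrability from the Galois groups of variational equations of all orders, and Ayoul and Zung \cite{az} transferred them to B-integrability. Casale \cite{casale} derived such theorems from the Malgrange pseudogroup. Our Lemma~\ref{lem:alg} is a weak form of these results. Its underlying idea, that the symmetries of an integrable system commute and thereby constrain the jets of the flow, comes from this theory, and is closest to Casale's treatment. We prove the lemma directly.

Yagasaki \cite{yag} proved non-integrability near other types of degenerate equilibria, and Huang, Shi and Yang \cite{hsy} used lowest-order terms of invariant volume forms as obstructions. Our proof of Theorem~\ref{thm:local} adapts the known relation between integrating factors and Melnikov functions, surveyed in \cite{gg}.

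\subsection{Training dynamics of neural networks}
Marcotte, Gribonval and Peyr\'e \cite{mgp} study quantities that gradient flow conserves for all datasets at once. Here, as in \cite{park}, first integrals may depend on the data. We take the problem, the assumption on $\sigma$ and the integral curve from \cite{park}, but rely on none of its lemmas. We know of no other proof of its main theorem.

\section{Preliminaries}

\subsection{Integrable dynamical systems}

\begin{definition}[B-integrable]\label{def:B}
A vector field $X$ on a connected complex $n$-manifold is B-integrable in the meromorphic category if, for some $k\ge1$, there are meromorphic vector fields $X_1=X,X_2,\dots,X_k$ and meromorphic functions $\Phi_1,\dots,\Phi_{n-k}$ with
\[
[X_i,X_j]=0,\qquad X_i\Phi_j=0,\qquad X_1\wedge\dots\wedge X_k\not\equiv0,\qquad d\Phi_1\wedge\dots\wedge d\Phi_{n-k}\not\equiv0 .
\]
\end{definition}

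\begin{example}[an integrable network]\label{ex:counter}
Let $\sigma(z)=e^{-z^2/2}$, let all $x_i$ equal $1$, and let the $y_i$ be arbitrary, with mean $\bar y$. Then $\sigma'(0)=0$, $\sigma(0)\sigma''(0)\neq0$ and $\sum_i x_i\ne0$, so the hypotheses of \cite[Theorem~1]{park} hold. With $z=w_1+b_1$ and $\varepsilon=w_2\sigma(z)+b_2-\bar y$, the gradient flow is
\[
\dot w_1=\dot b_1=\varepsilon w_2z\sigma(z),\qquad \dot w_2=-\varepsilon\sigma(z),\qquad \dot b_2=-\varepsilon .
\]
Thus $\dot z=-2zw_2\dot w_2$ and $\dot b_2=e^{z^2/2}\dot w_2$, and the entire functions
\[
\Phi_1=w_1-b_1,\qquad \Phi_2=ze^{w_2^2},\qquad
\Phi_3=b_2-\int_0^{w_2}\exp\big(\tfrac12\Phi_2^2e^{-2\theta^2}\big)\,d\theta
\]
are first integrals. Together with $w_2$ they form a coordinate system on $\C^4$, so they are independent. The flow is therefore B-integrable on all of $\C^4$, with $k=1$.
\end{example}

\subsection{A necessary condition for integrability}

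Let $X$ be holomorphic on a domain $\mathcal U\subset\C^n$, with flow $\varphi_t$. Let $\gamma(t)$ be an integral curve, defined on a small disc $\Delta$ about $t=0$. The displacement
\[
\psi(\zeta)=\varphi_t(\gamma(0)+\zeta)-\gamma(t)
\]
is a power series in $\zeta$ with no constant term and with invertible linear part. Its coefficients lie in the field $L$ of meromorphic functions of $t\in\Delta$. Hence $T(t)f=f\circ\psi$ is an invertible linear operator on \emph{$2$-jets}, that is, on polynomials in $\zeta$ modulo terms of degree at least $3$.

Fix a field $K$ with $\C\subset K\subset L$. We call a function \emph{defined over $K$} if it is a quotient of holomorphic functions on $\mathcal U$ whose Taylor coefficients at $\gamma(t)$, as functions of $t$, lie in $K$.

\begin{lemma}\label{lem:alg}
Suppose $X$ is B-integrable, with the $\Phi_j$ and the components of the $X_i$ defined over $K$. Let $E$ be a vector space of $2$-jets preserved by every $T(t)$, and let $\ell\ne0$ be a linear form on $E$ with $\ell\circ T(t)=\ell$. Then there is a nonzero $f\in E$ such that the coefficients of $T(t)^{-1}f$ are algebraic over $K$.
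\end{lemma}

The proof is in Appendix~\ref{app:alg}.

\section{Non-integrability of gradient flow}

\begin{assumption}\label{as}
The activation $\sigma$ is real analytic near a point $\hat b\in\mathbb R$ at which $\sigma'(\hat b)=0$, $\sigma(\hat b)\ne0$ and $\sigma''(\hat b)\ne0$.
\end{assumption}

Write $\avg{\cdot}$ for the mean over $i$. Put $s=\sigma(\hat b)$, $\omega=1+s^2$, $\xi_i=(x_i,1)^\top$ and $\tilde y_i=y_i-\bar y$. We use the affine coordinates
\[
u=(w_1,\,b_1-\hat b)^\top,\qquad c=w_2-s(b_2-\bar y),\qquad r=sw_2+b_2-\bar y,
\]
and abbreviate $w=w_2=(c+sr)/\omega$. With $q_i(u)=\sigma(\hat b+\xi_i^\top u)-s$, the $i$-th residual is $r+wq_i-\tilde y_i$. The gradient flow $X=-\nabla\mathcal R$ of \eqref{eq:loss} becomes
\begin{equation}\label{eq:flow}
\dot u=w\avg{(\tilde y_i-r-wq_i)\nabla q_i},\qquad
\dot c=\avg{(\tilde y_i-r-wq_i)q_i},\qquad
\dot r=-\omega(r+w\avg{q_i})+s\dot c .
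\end{equation}
Since $q_i=\frac12\sigma''(\hat b)(\xi_i^\top u)^2+O(|u|^3)$, we get
\begin{equation}\label{eq:jet}
\dot u=wM(r)u+O(|u|^2),\qquad
\dot c=\tfrac12u^\top M(r)u+O(|u|^3),\qquad
\dot r=-\omega r+O(|u|^2),
\end{equation}
where
\[
M(r)=B-rA,\qquad A=\sigma''(\hat b)\avg{\xi_i\xi_i^\top},\qquad B=\sigma''(\hat b)\avg{\tilde y_i\xi_i\xi_i^\top}.
\]

The line $u=0$, $c=0$ is invariant. Let $p_0$ be its point $r=0$, and let $p_\infty$ be its point $r=\infty$ in $\C^3\times\mathbb P^1$. A function is meromorphic at $p_\infty$ if it is a quotient of convergent power series in $(u,c,1/r)$. This includes every function that is rational in $(w_2,b_2)$ with coefficients meromorphic in $(w_1,b_1)$ near $(0,\hat b)$. In particular it includes the components of $X$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, and for every dataset, the gradient flow is not B-integrable in the meromorphic category on any neighborhood of $p_\infty$.
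\end{theorem}

\begin{remark}\label{rem:inf}
The same condition at $p_\infty$ is implicit in \cite{park}. The theorem of \cite{az} concerns the Galois group over the meromorphic functions on the integral curve, whereas Kovacic's algorithm computes it over the rational functions. The solutions of the variational equation are entire functions of $r$. So the first group is trivial unless the point $r=\infty$ is added to the curve, and the integrals and symmetries must then be meromorphic there. This is the usual restriction at an irregular singular point \cite{mr}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find a small space of $2$-jets preserved by the flow. If the flow is integrable, Lemma~\ref{lem:alg} gives an algebraic element of this space. We show that this element is polynomial, and then that it is zero.

Suppose the flow is B-integrable near $p_\infty$. Choose a polydisc $|u_1|,|u_2|,|c|,|1/r|<1/R$ on which $X$ is defined and the numerators and denominators of all the $\Phi_j$ and $X_i$ converge. Consider the integral curve
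\[
\gamma(t):\quad u=0,\quad c=0,\quad r=\tau:=\tau_0e^{-\omega t},\qquad \tau_0>R .
\]
The $\Phi_j$ and $X_i$ are defined over the field $K$ of meromorphic functions of $\tau$ on $R<|\tau|\le\infty$.

\emph{Step 1: the space of jets.} On $\gamma$ we have $w=s\tau/\omega$. By \eqref{eq:jet},
\[
u\circ\psi=Uu+O(|\zeta|^2),\qquad c\circ\psi=c+u^\top Hu+O(|\zeta|^3),
\]
where $\dot U=wMU$ and $\dot H=\frac12U^\top MU$, with $M=M(\tau)$ and with $U=\mathrm{Id}$, $H=0$ at $t=0$. Writing a prime for $d/d\tau$, we have
\begin{equation}\label{eq:UH}
U'=-\frac{s}{\omega^2}MU,\qquad H'=-\frac{1}{2\omega\tau}U^\top MU .
\end{equation}
Let $\mathcal S$ be the space of complex symmetric $2\times2$ matrices that vanish on $\ker A$. (This kernel is zero unless all inputs are equal.) Vectors in $\ker A$ are orthogonal to every $\xi_i$, so $M$ kills them and $U$ fixes them. Thus $H\in\mathcal S$ and $U^\top\mathcal SU\subset\mathcal S$. The space $E=\{\lambda c+u^\top Qu:\lambda\in\C,\ Q\in\mathcal S\}$ is therefore preserved, with
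\[
T(\lambda c+u^\top Qu)=\lambda c+u^\top(U^\top QU+\lambda H)u .
\]
Apply Lemma~\ref{lem:alg}, taking for $\ell$ the coefficient of $c$. We obtain a constant pair $(\lambda,Q_*)\ne(0,0)$ such that the matrix $Q(\tau)\in\mathcal S$ defined by
\begin{equation}\label{eq:Q}
U^\top QU+\lambda H=Q_*
\end{equation}
has entries algebraic over $K$.

\emph{Step 2: $Q$ is a polynomial.} By \eqref{eq:UH}, $U$ and $U^{-1}$ are entire in $\tau$, and the only possible singularity of $H'$ is a simple pole at $0$. Hence $Q=F_0+F_1\log\tau$ with $F_0,F_1$ entire. A function algebraic over $K$ has finitely many branches around $\infty$ and grows at most polynomially there. The first property gives $F_1=0$. By the second and Liouville's theorem, $Q$ is a polynomial.

\emph{Step 3: comparison of degrees.} Differentiating \eqref{eq:Q} gives
\[
\tau Q'=\frac{s\tau}{\omega^2}(MQ+QM)+\frac{\lambda}{2\omega}M,\qquad M=B-\tau A .
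\]
Suppose $Q\ne0$, with leading term $Q_d\tau^d$. As $s\neq0$, the coefficient of $\tau^{d+2}$ gives $AQ_d+Q_dA=0$. In an orthonormal eigenbasis of $A$, with eigenvalues $a_j$, this reads $(a_j+a_k)(Q_d)_{jk}=0$. The matrix $A$ is semidefinite, so $a_j+a_k=0$ only when $a_j=a_k=0$, and in that case $(Q_d)_{jk}=0$ because $Q_d\in\mathcal S$. So $Q_d=0$, which is absurd.

Therefore $Q=0$. The equation now gives $\lambda=0$, since $A\ne0$, and \eqref{eq:Q} gives $Q_*=0$. This is a contradiction.
\end{proof}

\section{Removing the condition at infinity}

For generic data there is a second obstruction, at the finite end of the same line.

\begin{theorem}\label{thm:local}
Under Assumption~\ref{as}, suppose that $\sum_i(x_i-\bar x)(y_i-\bar y)\ne0$. Then the gradient flow is not B-integrable in the meromorphic category on any neighborhood of the point $p_0$, where $(w_1,b_1,w_2,b_2)=(0,\hat b,0,\bar y)$. In particular, it is not so on the whole parameter space.
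\end{theorem}

\begin{proof}
An integrable flow has an invariant volume form. We pass to the formal center manifold at $p_0$ and average over periodic orbits of the leading part. This will force a function that grows like $I^{3/2}$ to be rational in $I$.

Put $C(u)=\avg{\tilde y_iq_i}=\frac12u^\top Bu+O(|u|^3)$. The following lemma is proved in Appendix~\ref{app:center}.

\begin{lemma}\label{lem:center}
If $X$ is B-integrable near $p_0$, there are a formal vector field in $(u,w)$,
\[
Y=w\nabla C\cdot\partial_u+\Big(\frac C\omega+\frac{s^2}{\omega^2}\,w\,u^\top B^2u\Big)\partial_w+(\text{terms of degree}\ge4),
\]
and a nonzero quotient $\nu$ of formal power series such that $Y\nu/\nu+\dv Y=0$.
\end{lemma}

\emph{Step 1: the two lowest orders.} By hypothesis $\det B=-\sigma''(\hat b)^2\avg{\tilde y_ix_i}^2<0$. Rotate $u$ so that $B=\operatorname{diag}(\beta_1,\beta_2)$ with $\beta_1>0>\beta_2$, and substitute $u=\sqrt{-2\omega}\,v$. The quadratic and cubic parts of $Y$ become
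\[
Y_2=wBv\cdot\partial_v-(v^\top Bv)\partial_w,\qquad
Y_3=w\,\alpha(v)\cdot\partial_v+\alpha_0(v)\partial_w-\frac{2s^2}{\omega}\,w\,(v^\top B^2v)\partial_w ,
\]
where $\alpha,\alpha_0$ are polynomials coming from the cubic part of $C$. Expand $\nu=\nu_0(1+g+\cdots)$ in homogeneous rational functions, with $g$ of degree $1$. The terms of degrees $1$ and $2$ in $Y\nu/\nu+\dv Y=0$ are
\begin{equation}\label{eq:orders}
Y_2\nu_0/\nu_0+\dv Y_2=0,\qquad Y_2g+Y_3\nu_0/\nu_0+\dv Y_3=0 .
\end{equation}
Since $\dv Y_2=Y_2(v_1v_2)/(v_1v_2)$, the first equation says that $G=v_1v_2\nu_0$ is a first integral of $Y_2$.

\emph{Step 2: periodic orbits.} For $v^0$ with positive entries, the surface $v=e^{\theta B}v^0$, with real coordinates $(\theta,w)$, is invariant under $Y_2$. The motion on it is
\[
\dot\theta=w,\qquad \dot w=-\tfrac12P'(\theta),\qquad\text{where } P(\theta)=|e^{\theta B}v^0|^2,\quad P''=4v^\top B^2v>0 .
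\]
As $P\to\infty$ in both directions, the ovals $w^2+P(\theta)=I$ are periodic orbits, symmetric under $w\mapsto-w$. They fill a real open set as $v^0$ varies, so the rational functions $G$ and $\nu_0$ are even in $w$.

Fix a generic $v^0$. For all large $I$, the functions $G$, $1/G$ and $g$ are holomorphic at the points of the oval with $\theta=0$. Being first integrals, $G$ and $1/G$ are then holomorphic along the whole oval. Evaluating at $\theta=0$ and using evenness, we see that the value of $G$ on the oval is a rational function $G_0(I)$.

\emph{Step 3: averaging.} Integrate the second equation of \eqref{eq:orders} over one period. That equation shows that $Y_2g$ has no pole along the orbit. So the restriction of $g$ has none, and $Y_2g$ integrates to zero. The terms containing $\alpha$ or $\alpha_0$ are odd in $w$ and also integrate to zero. Since $\partial_w\nu_0/\nu_0=2wG_0'/G_0$ and $s\ne0$, what remains is
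\[
2\frac{G_0'}{G_0}\oint w^2P''\,dt+\oint P''\,dt=0 .
\]
Put $m(I)=\int_{P\le I}\sqrt{I-P}\,P''\,d\theta$. Because $dt=d\theta/w$, the two integrals equal $2m$ and $4m'$. Hence $mG_0$ is constant, and $m$ is a rational function of $I$ for large $I$.

On the other hand, $J(I)=\int_{P\le I}P''\,d\theta\sim2(\beta_1-\beta_2)I$ as $I\to\infty$, because $P'/P$ tends to $2\beta_1$ and $2\beta_2$ at the two ends. The bounds $\sqrt{I/2}\,J(I/2)\le m(I)\le\sqrt I\,J(I)$ place $m$ between two positive multiples of $I^{3/2}$. No rational function grows at this rate.
\end{proof}

\section{Discussion}

The simplification in Theorem~\ref{thm:main} comes from keeping one second-order term, the drift of $c$. With it, no linear equation has to be solved or classified. Some information beyond first order is also necessary. If all labels are equal, then $B=0$ and $U=\exp\big(s(\tau^2-\tau_0^2)A/(2\omega^2)\big)$. The first variational equation then has an abelian Galois group, rather than the group $SL_2(\C)$ stated in \cite{park}. The corollary on closed forms in \cite{park} depends on that group, and we make no claim about it.

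One question remains open. Suppose the inputs are not all equal but have zero covariance with the labels. Can the flow be B-integrable by means of functions and fields that fail to be meromorphic at $p_\infty$?

\section{Conclusion}

Under Assumption~\ref{as}, the gradient flow of the narrow network is never meromorphically B-integrable near $p_\infty$, and it is not so near $p_0$ when the inputs and labels are correlated. Neither proof needs differential Galois theory. Example~\ref{ex:counter} shows that the statement in \cite{park} requires either a condition at infinity or a further condition on the data.

\appendix

\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

We use the following fact \cite[Ch.~VIII, \S5]{lang}: for fields $K\subset L$ of characteristic zero, an element of $L$ that is killed by every derivation of $L$ vanishing on $K$ is algebraic over $K$. (A transcendental element belongs to a transcendence basis, and the partial derivative with respect to it extends to $L$.)

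\emph{Step 1: symmetries commute.} Call a formal vector field $Z$ at $\gamma(0)$ a \emph{symmetry} if $Z\Phi_j=0$ and $[Z,X_i]=0$ for all $i,j$. Over the fraction field of $\C[[\zeta]]$, the $X_i$ form a basis of the common kernel of the $d\Phi_j$. So a symmetry has the form $Z=\sum_i z_iX_i$, and $[X_j,Z]=0$ gives $X_jz_i=0$. It follows that any two symmetries commute.

\emph{Step 2: derivations give symmetries.} Let $\delta$ be a derivation of $L$ vanishing on $K$. Let it act on $L[[\zeta]]$ coefficientwise, and on fractions by the quotient rule. It commutes with each $\partial/\partial\zeta_j$. As $\partial\psi/\partial\zeta$ is invertible, there is a unique formal vector field $Z_\delta$, with coefficients in $L$ and no constant term, such that $Z_\delta\psi=\delta\psi$. The chain rule gives
\begin{equation}\label{eq:chain}
\delta(f\circ\psi)=Z_\delta(f\circ\psi)
\end{equation}
for every power series $f$ with coefficients in $K$. Taking quotients, we get $\delta(F\circ\varphi_t)=Z_\delta(F\circ\varphi_t)$ for every $F$ defined over $K$.

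The flow preserves $\Phi_j$ and $X_i$. That is, $\Phi_j\circ\varphi_t=\Phi_j$ and, componentwise, $X_i\circ\varphi_t=X_i\psi$. The expansions of $\Phi_j$ and $X_i$ at $\gamma(0)$ have constant coefficients, so
\[
Z_\delta\Phi_j=\delta\Phi_j=0,\qquad
Z_\delta(X_i\psi)=\delta(X_i\psi)=X_i(\delta\psi)=X_i(Z_\delta\psi).
\]
The second identity means that $[Z_\delta,X_i]=0$. For $t$ outside the countable set of poles of the coefficients of $Z_\delta$, we may evaluate at $t$, and $Z_\delta(t)$ is a symmetry.

\emph{Step 3: a common kernel.} On $2$-jets, \eqref{eq:chain} reads $Z_\delta=(\delta T)T^{-1}$. Since $T$ preserves $E$ and $\ell$, every $Z_\delta(t)$ maps $E$ into $\ker\ell\subsetneq E$. By Step~1, these operators commute for all $\delta$ and $t$. Decompose $E$ into their joint generalized eigenspaces. A summand on which one of them is invertible lies in $\ker\ell$, so on some nonzero summand they are all nilpotent. Commuting nilpotent operators have a common kernel vector $f\ne0$. Thus $Z_\delta f=0$ as a $2$-jet for every $\delta$, and
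\[
\delta(T^{-1}f)=-T^{-1}(\delta T)T^{-1}f=-T^{-1}Z_\delta f=0 .
\]
By the fact quoted above, $T^{-1}f$ is algebraic over $K$. \qed

\subsection{Proof of Lemma~\ref{lem:center}}\label{app:center}

We use the coordinates $(u,w,r)$ and write $O_d$ for terms of degree at least $d$. By \eqref{eq:flow}, a formal graph $r=h(u,w)=O_2$ is invariant if, on the graph,
\[
\omega h=s\dot c-\omega w\avg{q_i}-\partial_uh\cdot\dot u-\partial_wh\,\dot w .
\]
The part of degree $d$ on the right involves only parts of $h$ of lower degree, so this equation determines $h$ recursively. Let $Y$ be the restriction of $X$ to the graph. There $\dot u=w\nabla C+O_4$, $\dot c=C+O_4$ and $\dot w=O_2$. Hence $h=sC/\omega+O_3$, and
\[
\dot r=Yh=\frac s\omega\,w\,u^\top B^2u+O_4 .
\]
Since $\omega\dot w=\dot c+s\dot r$, the field $Y$ has the stated form.

If $X$ is B-integrable, there is a unique meromorphic $4$-form $\Omega\ne0$ whose contraction with $X_1\wedge\dots\wedge X_k$ is $d\Phi_1\wedge\dots\wedge d\Phi_{4-k}$ (the constant $1$ if $k=4$). The flow preserves the $X_i$ and $\Phi_j$, so by uniqueness it preserves $\Omega$.

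Put $\rho=r-h$. Then $X\rho=\Lambda\rho$ for a formal series $\Lambda$ with $\Lambda(0)=-\omega$. Write
\[
\Omega=\rho^{\,j}\mu\,du_1\wedge du_2\wedge dw\wedge d\rho ,
\]
where $j\in\mathbb Z$ and $\mu$ is a quotient of series not divisible by $\rho$. Let $\nu=\mu|_{\rho=0}$. On $\rho=0$, the invariance of $\Omega$ gives
\[
(j+1)\Lambda+Y\nu/\nu+\dv Y=0 .
\]
As $Y=O_2$, the last two terms expand in homogeneous rational functions of degree at least $1$. The term of degree $0$ therefore forces $j=-1$, and the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{park} Y.~Park. Absence of closed-form descriptions for gradient flow in two-layer narrow networks. arXiv:2408.08286, 2024.

\bibitem{bog} O.~I. Bogoyavlenskij. Extended integrability and bi-Hamiltonian systems. \emph{Comm. Math. Phys.} 196:19--51, 1998.

\bibitem{mr} J.~J. Morales-Ruiz and J.-P. Ramis. Galoisian obstructions to integrability of Hamiltonian systems, I and II. \emph{Methods Appl. Anal.} 8:33--111, 2001.

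\bibitem{mrs} J.~J. Morales-Ruiz, J.-P. Ramis and C.~Sim\'o. Integrability of Hamiltonian systems and differential Galois groups of higher variational equations. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 40:845--884, 2007.

\bibitem{az} M.~Ayoul and N.~T. Zung. Galoisian obstructions to non-Hamiltonian integrability. \emph{C. R. Math.} 348:1323--1326, 2010.

\bibitem{casale} G.~Casale. Morales-Ramis theorems via Malgrange pseudogroup. \emph{Ann. Inst. Fourier} 59:2593--2610, 2009.

\bibitem{yag} K.~Yagasaki. Nonintegrability of dynamical systems near degenerate equilibria. arXiv:2205.13262, 2022.

\bibitem{hsy} K.~Huang, S.~Shi and S.~Yang. Differential Galoisian approach to Jacobi integrability of general analytic dynamical systems and its application. arXiv:2208.05828, 2022.

\bibitem{gg} I.~A. Garc\'ia and M.~Grau. A survey on the inverse integrating factor. arXiv:0903.0941, 2009.

\bibitem{mgp} S.~Marcotte, R.~Gribonval and G.~Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}, 2023.

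\bibitem{lang} S.~Lang. \emph{Algebra}, revised third edition. Springer, 2002.

\end{thebibliography}

\end{document}
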